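# A Sell-Out-Time Proof of Separate Concavity in Pricing and Replenishment with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the single-period pricing and replenishment problem with lost sales and price-dependent Poisson demand. The main structural theorem of Zheng, Li, Jiang and Peng (2024) states that expected profit is concave in price and in inventory separately, but not jointly, and gives conditions for an optimum. We give a short, self-contained proof of the whole theorem. Replacing the demand count by the time at which stock runs out makes profit an average of minima of a concave parabola and a line, so concavity in price requires no differentiation. The same formula identifies exactly which demand rates make profit concave in price at every inventory level.

## 1. Introduction

A retailer who chooses price and stock together needs to know the shape of expected profit. Concavity in each decision reduces the adjustment of one, with the other held fixed, to a tractable problem. Zheng et al. (2024, Theorem 1) establish this property for Poisson demand with a linear rate, and they base their two-timescale algorithm on it.

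The difficult part of their proof is concavity in price. They treat inventory, revenue and lost sales separately and differentiate truncated Poisson sums twice. The resulting terms have mixed signs. These are controlled through a comparison with a truncated distribution, a third-moment identity, and a case analysis around the roots of a quadratic.

We avoid these sums by changing the random variable. Expected sales from $n$ units equal $\mathbb E[\min(\lambda(p),T_n)]$, where $\lambda(p)$ is mean demand and $T_n$ is the $n$th arrival time of a unit-rate Poisson process. The law of $T_n$ does not depend on the price, and profit is concave in price for each value of $T_n$.

This note makes two contributions.

(i) We prove every assertion of their Theorem 1, using only the arrival-time density of a Poisson process and elementary analysis. The proof shows in addition that joint concavity fails on every open rectangle.

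(ii) We obtain from the same formula a necessary and sufficient condition on the demand rate for concavity in price, as well as an explicit curvature bound.

The convergence theorems for their learning algorithms are separate results and are not treated here.

## 2. Literature Review

We first discuss work on the model and then the origins of the tools in our proof.

### 2.1. Joint Pricing and Inventory Decisions

Petruzzi and Dada (1999) survey the price-setting newsvendor under additive and multiplicative demand. Federgruen and Heching (1999) use joint concavity to obtain base-stock list-price policies under backlogging. Schulte and Sachs (2020) study the price-setting newsvendor with Poisson demand.

When demand is a smooth function $d(p,Z)$ of price and price-independent noise, it is standard to deduce concavity of revenue by writing it as $\min\{p\,d(p,Z),px\}$; see the framework of Kocabıyıkoğlu and Popescu (2011). We borrow this device. It does not apply directly to a Poisson count, whose sample paths jump as the price varies.

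### 2.2. Stochastic Convexity and Poisson Processes

Shaked and Shanthikumar (1988) develop stochastic convexity for parametric families, including the Poisson family. Feng and Shanthikumar (2018) bring related notions to inventory models.

We know of no other published proof of the theorem of Zheng et al., but this literature already suggests a shorter route than theirs. One expresses the first two $\lambda$-derivatives of expected sales through finite differences, determines their signs, and then applies the chain and product rules to the second price derivative. Our proof replaces these steps with a single identity. It uses neither those derivatives nor any theorem on stochastic convexity.

The identity itself, Lemma 1 below, is classical. It is an instance of optional stopping for the compensated Poisson process, and we prove it directly. Our contribution is its use in this problem. Piecewise linearity in inventory, and the idea of exploiting a zero diagonal entry of the Hessian, are retained from Zheng et al. (2024).

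## 3. Pricing and Replenishment under Poisson Demand

We set up the model, prove the theorem, and then describe how far the argument extends. The proof of the theorem is complete in Sections 3.1 and 3.2. Proofs of the extensions are in Appendix A.

### 3.1. Single-period Model

The price $p$ lies in a bounded interval $P\subset[0,\infty)$, and the stock after ordering, $x$, lies in a closed interval $X\subset[0,\infty)$. Both intervals have nonempty interior. The initial stock is $x_0$, and the unit holding, shortage and ordering costs are $h,b,c>0$. With demand $d\sim\mathrm{Pois}(\lambda(p))$, expected profit is

$$F(p,x)=E(p,x)-hI(p,x)-bL(p,x)-c(x-x_0),$$

where $E=p\,\mathbb E[\min(d,x)]$, $I=\mathbb E[(x-d)^+]$ and $L=\mathbb E[(d-x)^+]$. We adopt the hypothesis of the original theorem.

**Assumption 1.** The demand rate is $\lambda(p)=K(1+lp)$, where $K>0$, $l<0$, and $1+lp>0$ on $P$.

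In the notation of Zheng et al., $K=\eta\Delta e^a$.

Since $(x-d)^+=x-\min(d,x)$ and $(d-x)^+=d-\min(d,x)$,

$$F(p,x)=(p+h+b)\,\mathbb E[\min(d,x)]-b\lambda(p)-(h+c)x+cx_0. \tag{1}$$

For an integer $n\ge0$ and $\theta\in[0,1]$, we have $\min(d,n+\theta)=\min(d,n)+\theta 1_{\{d>n\}}$. Hence $F$ is affine in $x$ between consecutive integers:

$$F(p,n+\theta)=F(p,n)+\theta\,m_n(p)=(1-\theta)F(p,n)+\theta F(p,n+1), \tag{2}$$

with slope

$$m_n(p)=(p+h+b)\Big(1-\sum_{k=0}^{n}\frac{\lambda(p)^ke^{-\lambda(p)}}{k!}\Big)-(h+c). \tag{3}$$

As $F(p,0)=cx_0-b\lambda(p)$, these formulas also show that, under Assumption 1, $F$ is jointly continuous and is smooth in $p$.

### 3.2. Properties of the Profit Function

Let $N(t)$ be a unit-rate Poisson process with arrival times $T_1<T_2<\cdots$, and put $T_0=0$. Demand has the law of $N(\lambda(p))$, and $T_n$ is the time at which a stock of $n$ units sells out.

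**Lemma 1.** *For every $\lambda\ge0$ and every integer $n\ge0$,*

$$\mathbb E[\min(N(\lambda),n)]=\mathbb E[\min(\lambda,T_n)].$$

*Proof.* The density of $T_k$ is $e^{-t}t^{k-1}/(k-1)!=\mathbb P(N(t)=k-1)$. Therefore

$$\mathbb E[\min(N(\lambda),n)]=\sum_{k=1}^n\mathbb P(T_k\le\lambda)=\int_0^\lambda\mathbb P(N(t)<n)\,dt=\int_0^\lambda\mathbb P(T_n>t)\,dt=\mathbb E[\min(\lambda,T_n)].\qquad\square$$

Substituting into Eq. (1) and using $p+h+b\ge0$ gives

$$F(p,n)=\mathbb E\Big[\min\big\{(p+h)\lambda(p),\ (p+h+b)T_n-b\lambda(p)\big\}\Big]-(h+c)n+cx_0. \tag{4}$$

**Theorem 1** (Zheng et al. 2024, with part (ii) strengthened). *Let Assumption 1 hold.*

*(i) $F$ is concave in $p$ for each $x$, and concave in $x$ for each $p$.*

*(ii) $F$ is not jointly concave on any nonempty open rectangle in $P\times X$.*

*(iii) If $F$ has a maximum on $P\times X$, as it does whenever $P$ is closed, then the maximum is attained on the boundary or at an interior point $(p^*,x^*)$ where $x^*$ is a positive integer and*

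$$
\begin{aligned}
&\frac{\partial F}{\partial p}=\frac{\partial E}{\partial p}-h\frac{\partial I}{\partial p}-b\frac{\partial L}{\partial p}=0,\\
&b-c+p^*-(h+b+p^*)\sum_{k=0}^{x^*-1}\frac{\lambda(p^*)^ke^{-\lambda(p^*)}}{k!}\ge0,\\
&b-c+p^*-(h+b+p^*)\sum_{k=0}^{x^*}\frac{\lambda(p^*)^ke^{-\lambda(p^*)}}{k!}<0.
\end{aligned}\tag{5}
$$

*Proof.* (i) As functions of $p$, the two entries of the minimum in Eq. (4) are a parabola with leading coefficient $Kl<0$ and a line. Minima and averages of concave functions are concave, so $F(\cdot,n)$ is concave. Eq. (2) extends this to non-integer $x$. Concavity in $x$ follows from Eq. (1), because $\min(d,x)$ is concave in $x$.

(ii) Suppose $F$ is concave on an open rectangle, and shrink the rectangle so that it lies in a strip $n<x<n+1$. By Eq. (2), $F_{xx}=0$ and $F_{px}=m_n'(p)$ there, so the Hessian has determinant $-m_n'(p)^2$. Concavity makes this determinant nonnegative, so $m_n$ is constant on an interval.

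With $\lambda(p)=K(1+lp)$, the right side of Eq. (3) is analytic on all of $\mathbb R$, so it is constant on $\mathbb R$. But it equals $-(h+c)$ at $p=-h-b$ and exceeds $-(h+c)$ on $P$, where $\lambda(p)>0$. This is a contradiction.

(iii) Since $F(p,x)\le pK-c(x-x_0)$, profit tends to $-\infty$ as $x\to\infty$, uniformly on $P$. By continuity, a maximum exists when $P$ is closed, and every optimal price $p^*$ has a largest optimal stock $x^*$.

Suppose $(p^*,x^*)$ is interior. Then $\partial F/\partial p=0$ there. The piecewise affine function $F(p^*,\cdot)$ has nonnegative slope just to the left of $x^*$. It has strictly negative slope just to the right, because $x^*$ is its largest maximizer. The two slopes differ, so $x^*$ is a positive integer and

$$m_{x^*-1}(p^*)\ge0>m_{x^*}(p^*).$$

By Eq. (3), these are the inequalities in (5). $\square$

**Remark 1.** For the failure of joint concavity, Zheng et al. refer to their argument for $I$, whose mixed derivative is strictly positive. For $F$ the mixed derivative is $m_n'$, which by Rolle's theorem has a zero between $-h-b$ and $-1/l$. Some further step is therefore needed, and the evaluation at $p=-h-b$ supplies it.

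### 3.3. General Demand Rates and Curvature

Eqs. (1), (2) and (4) do not depend on the form of $\lambda$. They yield an exact criterion that assumes neither smoothness nor monotonicity.

**Proposition 1.** *Let $\lambda:P\to[0,\infty)$ be any function. Then $F(\cdot,x)$ is concave on $P$ for every $x\ge0$ if and only if $\lambda(p)$ is convex and $(p+h)\lambda(p)$ is concave on $P$.*

Thus concavity at every stock level is decided by two extreme cases, an empty shelf and an unlimited one. Appendix B applies the criterion to the logistic rate from which Assumption 1 was derived.

The two-timescale analysis of Zheng et al. uses uniqueness of the best price and a negative upper bound on the second price derivative. For positive stock, Eq. (4) gives strict concavity with an explicit constant.

**Proposition 2.** *Under Assumption 1, for all $p\in P$ and $x\ge0$,*

$$\frac{\partial^2F(p,x)}{\partial p^2}\le-2K|l|\,e^{-K}\min(x,1).$$

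## 4. Conclusion

Written in terms of the sell-out time, the Poisson lost-sales profit is an average of minima of concave functions of price. This observation replaces the sign analysis in the original proof, and the remaining assertions follow from the slopes between integer stock levels. It also shows that the argument for concavity in price uses linearity of the demand rate only through two properties, convexity of $\lambda(p)$ and concavity of $(p+h)\lambda(p)$, both of which are necessary.

## Appendix

### A. Proofs of the Extensions

**Proof of Proposition 1.** If the two conditions hold, both entries of the minimum in Eq. (4) are concave in $p$, and the proof of Theorem 1(i) applies unchanged.

Conversely, suppose $F(\cdot,x)$ is concave for every $x\ge0$. Since $F(p,0)=cx_0-b\lambda(p)$ and $b>0$, the function $\lambda$ is convex. By Eq. (1) and monotone convergence,

$$\lim_{n\to\infty}\big[F(p,n)+(h+c)n-cx_0\big]=(p+h)\lambda(p).$$

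A pointwise limit of concave functions is concave. $\square$

**Proof of Proposition 2.** Let $n\ge1$. The event $\{T_1>K\}$ has probability $e^{-K}$. On this event $T_n>K\ge\lambda(p)$ for every $p\in P$, so the minimum in Eq. (4) equals its first entry. Off this event the minimum is still concave in $p$. Hence

$$F(p,n)-e^{-K}(p+h)\lambda(p)$$

is concave in $p$. The second derivative of $(p+h)\lambda(p)$ is $-2K|l|$, which gives the bound at positive integers. Since $F(\cdot,0)$ is affine, Eq. (2) gives it for all $x\ge0$. $\square$

### B. Illustrating Example with Logistic Demand

**Example 1.** Before linearizing, Zheng et al. use the rate $\lambda(p)=\eta\Delta\,\sigma(p)$, where $\sigma(p)=e^{lp+a}/(1+e^{lp+a})$ and $l<0$. Here $\lambda'<0$, and

$$\lambda''=-|l|(1-2\sigma)\lambda',\qquad \big((p+h)\lambda\big)''=\big(2-|l|(p+h)(1-2\sigma)\big)\lambda'.$$

By Proposition 1, profit is concave in price for every $x\ge0$ exactly when

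$$lp+a\le0\quad\text{and}\quad |l|(p+h)\big(1-2\sigma(p)\big)\le2\qquad\text{for all }p\in P.$$

Their single-period numerical instance has $a=-4$, $l=-0.01$, $h=4$ and $P=[0,80]$. Then $lp+a\le-4$ and $|l|(p+h)\le0.84$, so both conditions hold. For these parameters, separate concavity holds for the logistic rate itself, without linearization.
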